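# THE NUMBER OF EXACT PENALTY MINIMIZATIONS NEEDED WHEN THE THRESHOLD IS UNKNOWN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how many minimizations of an exact penalty function are needed when no threshold for the penalty parameter is known. Each minimization is assumed to report how far the parameter can be raised before the pattern of active and violated constraints changes. A rule chooses the next parameter as a nondecreasing function of this report. For every semialgebraic family of programs with $N$ real parameters, some rule stops within $N+1$ minimizations. For convex polynomial programs of fixed even degree $d$ with $n$ variables and $m$ constraints, this bound is asymptotically exact: the best rule needs $(1+o(1))\,mn^d/d!$ minimizations in the worst case as $n$ and $m/n$ tend to infinity. For the big-M method on linear programs with a constraint matrix of rank $n$, the optimal number lies between $n(m-n)+2$ and $n(m-n)+n+1$. On convex programs of fixed degree, squaring the reported value needs polynomially many minimizations, whereas multiplying it by a constant can need $2^n$. The bounds are for arbitrary real data and count minimizations, not arithmetic operations.

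AMS (MOS) Subject Classifications: 90C25, 90C05, 90C31

Key Words: Exact penalty functions, convex programming, big-M method, parametric programming

## 1. Introduction

We study the program

$$(1.1)\qquad \text{minimize } f(x)\quad\text{subject to}\quad g(x)\le 0,$$

where $f:R^n\to R$ and $g:R^n\to R^m$, through its exact penalty function and threshold

$$(1.2)\qquad P(x,\alpha):=f(x)+\alpha\, e g(x)_+,\qquad \bar\alpha:=\inf\{\alpha>0 \mid \text{a feasible point minimizes } P(\cdot,\alpha)\}.$$

Han and Mangasarian [8, Theorem 4.1] showed that if (1.1) is feasible, a point which minimizes $P(\cdot,\alpha)$ for *all* large $\alpha$ solves (1.1). Mangasarian [12] examined when a *single* $\alpha$ is enough. Suppose that (1.1) is convex and solvable and satisfies the relaxed Slater condition, meaning that some feasible point satisfies the nonlinear constraints strictly. Then there is an optimal multiplier $\bar u$, and for each $\alpha>\|\bar u\|_\infty$ the minimizers of $P(\cdot,\alpha)$ are exactly the solutions of (1.1) [12, Theorem 2.1]. Under further assumptions he gave a sufficient value that does not presuppose solvability [12, Theorem 3.1], and he remarked that it is hard to compute.

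One test thus involves infinitely many values of $\alpha$, and the other involves a number that we do not have. We ask how many values are needed when no threshold is supplied, and whether their number can be bounded by the size of the program alone.

It is not enough to learn that the current value is too small. The program of minimizing $-x$ subject to $ax\le0$, with $a>0$, has $\bar\alpha=1/a$, so no sequence fixed in advance works within a bounded number of steps. We therefore add the information that sensitivity analysis provides.

The *outcome* of a minimization is the sign vector of $g(x)$ at the global minimizer $x$ returned, or the statement that no minimizer exists. Let $S(\omega)$ be the set of $\alpha>0$ at which the outcome $\omega$ is possible. A *breakpoint* is a positive boundary point of some $S(\omega)$. A *rule* consists of a number $\alpha_1\ge2$ and a nondecreasing function $\Phi$ on $[2,\infty)$ with $\Phi(t)>t$.

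**1.1 Method** For $k=1,2,\dots$, minimize $P(\cdot,\alpha_k)$ and stop if a feasible minimizer is returned. Otherwise let $\omega_k$ be the outcome and obtain the end of its range,

$$(1.3)\qquad \beta_k:=\sup\{t\ge\alpha_k \mid [\alpha_k,t]\subset S(\omega_k)\}.$$

Stop if $\beta_k=\infty$. Otherwise set $\alpha_{k+1}:=\Phi(\beta_k)$.

Among the existing strategies, multiplying $\alpha$ by a constant takes $O(\log\bar\alpha)$ minimizations. Squaring $\alpha$, as Vavasis and Ye [15] do with an unknown condition number, takes $O(\log\log\bar\alpha)$. Neither count is bounded for programs of a fixed size. The adaptive updates of [5, 9] are not accompanied by such a bound either. Zhou and Lange [17] follow the path of minimizers through every breakpoint, but even a parametric linear program can have exponentially many breakpoints [13]. We know of no published upper bound for (1.2) that is polynomial in the dimensions alone, and of no lower bound that applies to all rules.

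Theorem 2.3 shows that $N+1$ minimizations suffice for any semialgebraic family with $N$ parameters. Our principal results, Theorems 3.2 and 4.3, show that nearly one minimization per coefficient is also necessary, both for convex programs of fixed even degree and for linear programs, when $n$ and $m/n$ are large. Table 1 gives the precise bounds. The squaring rule in its last column uses no parameter above $\max\{2,\bar\alpha^2\}$. By contrast, every rule with $\Phi(t)=t^{1+o(1)}$ needs at least $2^n$ minimizations on some linear program with $2n+1$ constraints (Theorem 4.4).

| Class of programs | Every rule needs at least | Some rule needs at most | $\alpha_1=2$, $\Phi(t)=t^2$ needs at most |
|---|---|---|---|
| Convex, degree $\le d$, $d$ even, $m>n\ge2$ | $(m-n)\sum_{j=1}^d\binom{n-1}{j}+1$ | $(m+1)\binom{n+d}{d}+1$ | $O\big(mn\binom{n+d}{d}\log d\big)$ |
| Linear, rank $n$ | $n(m-n)+2$ | $n(m-n)+n+1$ | $O\big(n(m-n+1)\log 2n\big)$ |

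Table 1: Worst-case number of minimizations in Method 1.1.

Two limitations should be kept in mind. First, we do not charge for finding $\beta_k$. For linear programs a ratio test suffices, but for nonlinear programs it may require tracing a segment of the path. Second, the lower bounds concern methods that limit each increase by a function of $\beta_k$. They do not apply to methods that treat $\alpha$ symbolically or solve other subproblems, such as a phase I.

Our notation follows [12]. A vector of ones is denoted by $e$, the componentwise positive part of $y$ by $y_+$, and scalar products by juxtaposition. For a matrix $A$, $A_I$ consists of the rows indexed by $I$. For a multi-index $\nu$ we write $y^\nu=\prod_k y_k^{\nu_k}$. The *length* of a polynomial is the sum of the absolute values of its coefficients.

## 2. Upper Bounds Independent of the Data

We first record what the method delivers when it stops. The argument is the one used in [12, Theorem 2.1].

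**2.1 Lemma** A feasible minimizer of $P(\cdot,\alpha)$ solves (1.1), and every $\beta_k$ produced by Method 1.1 satisfies $\beta_k\le\bar\alpha$. In particular, if $\beta_k=\infty$ for a convex program satisfying the relaxed Slater condition, then the program has no solution.

*Proof* The first claim holds because $P=f$ on the feasible set. If a feasible $\bar x$ minimizes $P(\cdot,\alpha)$ and $t>\alpha$, then for all $x$

$$P(x,t)\ge P(\bar x,t)+(t-\alpha)\,eg(x)_+ .$$

So $\bar x$ minimizes $P(\cdot,t)$ and all minimizers of $P(\cdot,t)$ are feasible. Hence $S(\omega_k)$ contains no $t>\bar\alpha$. The last claim follows from [12, Theorem 2.1]. □

The upper bounds exploit the fact that rapidly growing numbers satisfy no simple algebraic relation. This idea is familiar from the witness theorem of algebraic complexity [4, Chapter 7].

**2.2 Lemma** Let $E\ge2$ be an integer, let $y_1\ge2$, and let $y_{k+1}\ge y_k^E$ for $1\le k<r$. Then any two of the monomials $y^\nu$, $\nu\in\{0,\dots,E-1\}^r$, differ by a factor of at least $y_1$.

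*Proof* Let $j$ be the last index at which $\nu$ and $\nu'$ differ, say $\nu_j>\nu'_j$. Then

$$y^\nu/y^{\nu'}\ge y_j\prod_{i<j}y_i^{1-E}\ge y_j\prod_{i<j}\frac{y_i}{y_{i+1}}=y_1. \qquad\square$$

**2.3 Theorem** (One minimization per parameter) Let $f(x,a)$ and $g(x,a)$, not necessarily convex, be semialgebraic in $(x,a)\in R^n\times R^N$. Then there are $\alpha_1$ and $\rho$, independent of $a$, such that Method 1.1 with $\Phi(t)=t^\rho$ stops within $N+1$ minimizations for every $a$. If $f$ and $g$ are only definable in an o-minimal expansion of the real field, the same bound holds for some rule.

*Proof* The set of pairs $(a,y)$ such that $y$ is a breakpoint of the program with parameter $a$ is definable. For each $a$ there are finitely many breakpoints, since a definable subset of $R$ has a finite boundary. Consider the set of $(a,y_1,\dots,y_{N+1})$ in which every $y_k$ is a breakpoint for $a$. It has finite fibers over $R^N$, so its dimension is at most $N$. Its projection $T\subset R^{N+1}$ also has dimension at most $N$ [7, Chapter 4].

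If the method does not stop within $N+1$ minimizations, then $\beta_1,\dots,\beta_{N+1}$ are finite and hence are breakpoints. So it suffices to find a rule that keeps $(\beta_1,\dots,\beta_{N+1})$ out of $T$.

In the semialgebraic case some nonzero real polynomial $F$ vanishes on $T$. Let $\rho\ge2$ be an integer exceeding its degree. Let $\kappa$ be the largest ratio between absolute values of its nonzero coefficients, and put $\alpha_1=\kappa+1$. We have $\beta_1\ge\kappa+1$ and $\beta_{k+1}\ge\beta_k^\rho$. By Lemma 2.2, the monomials of $F$ evaluated at $\beta$ are separated by factors of at least $\kappa+1$. Every finite partial sum of $\kappa\sum_{j\ge1}(\kappa+1)^{-j}$ is less than 1. Therefore the term with the largest monomial outweighs all the others together, and $F(\beta)\ne0$.

In the o-minimal case take a cell decomposition of $R^{N+1}$ compatible with $T$ [7, Chapter 3]. Its uppermost cell is given by $y_{k+1}>\phi_k(y_1,\dots,y_k)$, $0\le k\le N$, where each $\phi_k$ is continuous or identically $-\infty$. This cell is open and so misses $T$. Put $\alpha_1=\max\{2,\phi_0+1\}$, and let $C_k\subset R^k$ be the closed set defined by

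$$y_1\ge\alpha_1,\qquad y_{j+1}\ge1+\max\{y_j,\phi_j(y_1,\dots,y_j)\}\quad(1\le j<k).$$

Let $\Phi(t)-1$ be the maximum of $t$ and all values $\phi_k(y)$ with $1\le k\le N$, $y\in C_k$ and $y_k\le t$. This maximum is finite by compactness. By induction $(\beta_1,\dots,\beta_k)\in C_k$, and $C_{N+1}$ lies in the uppermost cell. □

The second part covers programs built from polynomials, exponentials and logarithms [16]. However, the rules of Theorem 2.3 are not explicit and may overshoot $\bar\alpha$ enormously. To analyze a fixed exponent such as $\rho=2$ we need a quantitative statement.

The next lemma is an algebraic counterpart of a lemma of Goemans, reported by Radzik [14] (see also [6, Lemma 3.5]). That lemma says that a positive sequence of $\{0,\pm1\}$-combinations of $N$ reals which at least halves at each step has $O(N\log N)$ terms. Our proof uses the pigeonhole argument of Siegel's lemma.

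**2.4 Lemma** Let $a\in R^N$ with $N\ge1$, let $\rho>1$, and let $y_1,\dots,y_K$ satisfy $y_1\ge2$ and $y_{k+1}\ge y_k^\rho$. Suppose that $p_k(a,y_k)=0$ and $p_k(a,\cdot)\not\equiv0$, where each $p_k(X,Y)$ is an integer polynomial of length at most $H$, total degree at most $D$ in $X$, and degree at most $D$ in $Y$. Then

$$(2.1)\qquad K<4N\Big\lceil\frac{\log E}{\log\rho}\Big\rceil\quad\text{for every integer }E\ge 8D^{5/2}(\log_2 4H)^{1/(2N)}.$$

*Proof* Suppose not. Keeping every $\lceil\log E/\log\rho\rceil$-th term and renumbering, we obtain $r=4N$ terms with $y_{k+1}\ge y_k^E$. Delete from $p_k$ its leading coefficients in $Y$ that vanish at $a$. Then $p_k=q_k(X)Y^{\delta_k}+\tilde p_k$, where $q_k(a)\neq0$, $1\le\delta_k\le D$ and $\deg_Y\tilde p_k<\delta_k$.

Put $U_{k,0}=1$. Given $U_{k,j}=v(X)Y^{\delta_k-1}+\tilde U$ with $\deg_Y\tilde U<\delta_k-1$, put

$$U_{k,j+1}=q_kY\tilde U-v\tilde p_k .$$

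By induction $U_{k,j}(a,y_k)=q_k(a)^jy_k^j$. Moreover $U_{k,j}$ has length at most $H^j$, degree at most $jD$ in $X$, and degree less than $\delta_k$ in $Y$.

For $\nu\in\{0,\dots,E-1\}^r$ define

$$Q_\nu(X,Y_1,\dots,Y_r)=\prod_{k=1}^r q_k(X)^{E-1-\nu_k}\,U_{k,\nu_k}(X,Y_k).$$

Then $Q_\nu(a,y)=Cy^\nu$, where $C\ne0$ does not depend on $\nu$. By Lemma 2.2 these values are separated by factors of at least 2. Hence the $2^{E^r}$ subset sums of the $Q_\nu$ are distinct polynomials.

The coefficients of these sums are integers of absolute value at most $E^rH^{rE}\le(2H)^{rE}$. Each coefficient therefore has at most $(4H)^{rE}$ possible values. The number of monomials that can occur is at most

$$D^r\binom{rED+N}{N}\le D^{4N}(14ED)^N .$$

Comparing the two counts, taking logarithms and using $4NE\le(4E)^N$, we get

$$E^{4N}\le 4NE\,(\log_24H)\,D^{4N}(14ED)^N\le(56D^5E^2)^N\log_24H .$$

Thus $E^2\le56D^5(\log_24H)^{1/N}$, which contradicts the choice of $E$. □

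**2.5 Theorem** (Any fixed exponent suffices) Let $f$ and the $g_i$ be convex polynomials of degree at most $d$, $d\ge1$, with $N\ge1$ nonzero coefficients in all. For any $\alpha_1\ge2$ and $\rho>1$, Method 1.1 with $\Phi(t)=t^\rho$ stops within

$$O\Big(N+\frac{Nn\log(d+1)}{\log\rho}\Big)$$

minimizations, with an absolute implied constant. It uses no parameter above $\max\{\alpha_1,\bar\alpha^\rho\}$.

*Proof* We use the following case of [2, Theorem 14.16]. Consider a formula with $k$ existentially quantified and $\ell$ free variables, built from polynomials of degree at most $\delta$, $\delta\ge2$, with integer coefficients of at most $L$ bits. It has a quantifier-free equivalent whose polynomials have degree $\delta^{O(k)}$ and integer coefficients of $L\delta^{O(k\ell)}$ bits.

By convexity, $x$ minimizes $P(\cdot,\alpha)$ if and only if there is a $u$ with

$$\nabla f(x)+u\nabla g(x)=0,\quad 0\le u\le\alpha e,\quad u_i=\alpha\ \text{ if } g_i(x)>0,\quad u_i=0\ \text{ if } g_i(x)<0 .$$

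These $u$ form a polytope, and at a vertex of it at most $n$ components lie strictly between $0$ and $\alpha$. So for a sign vector $\omega$, the set $S(\omega)$ is a finite union of sets, each defined with at most $2n$ existential quantifiers. The set of $\alpha$ with no minimizer is the complement of the union of all these sets. Every breakpoint is therefore a boundary point of one of them.

Treat $\alpha$ and the vector $a$ of nonzero coefficients as free variables. The defining polynomials then have degree at most $d+1$ and integer coefficients of absolute value at most $d$. Eliminating the quantifiers gives polynomials $p$ with

$$D\le(d+1)^{O(n)},\qquad \log_24H\le(d+1)^{O(nN)}.$$

At a boundary point some $p(a,\cdot)\not\equiv0$ must vanish, since otherwise all their signs would be locally constant. Lemma 2.4 now applies to the finite $\beta_k$ with $E=(d+1)^{O(n)}$. The bound on the parameters follows from Lemma 2.1. □

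## 3. A Matching Lower Bound for Convex Programs

Theorem 2.3 uses nothing but a count of parameters, so one might expect convexity to permit a much smaller bound. We show that it does not. All our lower bounds use the following observation.

**3.1 Lemma** Fix a rule and a program. Let $\gamma_k<\gamma'_k$, $k=1,\dots,K$, satisfy $\alpha_1\le\gamma_1$ and $\Phi(\gamma'_k)\le\gamma_{k+1}$ for $k<K$. Suppose that for each $k$ no outcome is possible at both $\gamma_k$ and $\gamma'_k$, and that no feasible point minimizes $P(\cdot,\gamma_K)$. Then Method 1.1 makes at least $K+1$ minimizations. The same holds if the method may choose any positive $\alpha_{k+1}\le\Phi(\max\{2,\beta_k\})$.

*Proof* By the proof of Lemma 2.1, there is no feasible minimizer for any $\alpha\le\gamma_K$. Suppose $\alpha_k\le\gamma_k$. The set $S(\omega_k)$ cannot contain both $\gamma_k$ and $\gamma'_k$, so $\beta_k\le\gamma'_k$. Hence the method continues, and $\alpha_{k+1}\le\gamma_{k+1}$ if $k<K$. □

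**3.2 Theorem** (Lower bound for every rule) Let $d\ge2$ be even, let $m>n\ge2$, and put $\mu=\sum_{j=1}^d\binom{n-1}{j}$. For every rule there is a solvable convex polynomial program of degree at most $d$, with $n$ variables, $m$ constraints and a strictly feasible point, on which Method 1.1 makes at least $(m-n)\mu+1$ minimizations.

*Proof* Put $K=(m-n)\mu$, $\gamma_1=\alpha_1$, $\gamma'_k=2\gamma_k$ and $\gamma_{k+1}=\Phi(\gamma_k')$. Let $\Gamma$ be the set of the $2K$ numbers $\gamma_k,\gamma'_k$. We use $n$ constraints to steer the minimizer along a curve. Each of the other $m-n$ constraints will change sign $\mu$ times along that curve.

Write the variables as $(x,z)\in R^{n-1}\times R$, and let

$$G(x)=(1+xx)^{d/2},\qquad \xi(t)=(t,t^2,t^4,\dots,t^{2^{n-2}}).$$

The polynomial $G(\xi(t))$ is even and nonconstant, with nonnegative coefficients. Hence for $\alpha>0$ the function $G(\xi(t))-\alpha t$ has a unique minimizer $t(\alpha)>0$, which is strictly increasing in $\alpha$.

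The $\mu+1$ multilinear monomials in $x$ of degree at most $d$ become distinct powers of $t$ on the curve $\xi$. Given $\mu$ distinct positive numbers, some nonzero combination of these powers vanishes at all of them. By Descartes' rule of signs these roots are simple, and there are no other positive roots. Divide the $K$ numbers $t(3\gamma_k/2)$ into $m-n$ groups of size $\mu$, and let $q_i(x)$ be the multilinear polynomial obtained in this way from group $i$. For each $k$, one of the $q_i$ takes nonzero values of opposite signs at $\xi(t(\gamma_k))$ and $\xi(t(\gamma'_k))$.

Fix $t^*>t(\gamma'_K)$. The program is to minimize $z$ subject to

$$(3.1)\qquad W(x_j^2-x_{j+1})\le0\quad(1\le j\le n-2),\qquad W(G(x)-z)\le0,$$

$$(3.2)\qquad t^*-x_1\le0,$$

$$(3.3)\qquad \eta\big(G(x)-z+\eta q_i(x)\big)\le0\quad(1\le i\le m-n),$$

where $W\ge1$ will be chosen large and then $\eta>0$ small.

The Hessian of $G$ is at least $d(1+xx)^{d/2-1}$ times the identity. The Hessian of $q_i$ has norm at most a constant times $(1+xx)^{d/2-1}$. So the constraints (3.3) are convex for small $\eta$. Choosing $x_1,x_2,\dots,z$ successively large gives a strictly feasible point. The program is solvable because $z\ge G(x)$ on the feasible set and $G$ is coercive.

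Let $P_\eta$ denote the penalty function, and first take $\eta=0$. For $\alpha\in\Gamma$, consider minimizing $z+\alpha(t^*-x_1)_+$ subject to (3.1). For fixed $x_1$ the unique best choice is $x=\xi(x_1)$ and $z=G(x)$. Since $t(\alpha)<t^*$, the unique solution has $x=\xi(t(\alpha))$. By [12, Theorem 2.1] we can fix $W$ so large that, for every $\alpha\in\Gamma$, this solution is the unique minimizer of $P_0(\cdot,\alpha)$.

Being convex with a unique minimizer, $P_0(\cdot,\alpha)$ has compact level sets. Also $P_\eta\ge P_0$, and $P_\eta\to P_0$ pointwise as $\eta\to0$. Hence $P_\eta(\cdot,\alpha)$ has minimizers, and they all converge to the minimizer of $P_0(\cdot,\alpha)$.

As a function of $z$ alone, $P_\eta$ has slope at most $1-\alpha W<0$ where $z<G(x)$. Where $z>G(x)$ its slope is at least $1-\alpha\eta(m-n)$, which is positive for small $\eta$. So every minimizer has $z=G(x)$, and there the $i$-th function in (3.3) has the sign of $q_i(x)$.

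It follows that, for small $\eta$, no outcome is possible at both $\gamma_k$ and $\gamma_k'$. Moreover all minimizers at $\gamma_K$ violate (3.2). Lemma 3.1 completes the proof. □

**3.3 Corollary** Fix an even $d\ge2$. On convex polynomial programs of degree at most $d$, the worst-case number of minimizations under the best rule is $(1+o(1))\,mn^d/d!$ as $n\to\infty$ and $m/n\to\infty$.

*Proof* Apply Theorem 3.2, and Theorem 2.3 with $N=(m+1)\binom{n+d}{d}$. □

## 4. An Application: The Big-M Method for Linear Programs

Let $f(x)=cx$ and $g(x)=Ax-b$, where $A$ is $m\times n$ of rank $n$. By [12, Lemma 4.1], minimizing $P(\cdot,\alpha)$ is the big-M problem with $M=\alpha$. Its result always has a certificate of one of two kinds.

(i) If $P(\cdot,\alpha)$ is bounded below, take an optimal basis of the dual problem $\max\{-ub\mid uA=-c,\ 0\le u\le\alpha e\}$. It consists of disjoint index sets $B$ and $V$, with $A_B$ nonsingular. The point $x=A_B^{-1}b_B$ satisfies $g_i(x)\ge0$ for $i\in V$ and $g_i(x)\le0$ for $i\notin V$, and

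$$0\le-(c+\alpha eA_V)A_B^{-1}\le\alpha e.$$

(ii) Otherwise the function $cz+\alpha e(Az)_+$ is negative somewhere. It is linear on each of the pointed cones cut out by the hyperplanes $A_iz=0$, so it is negative on an extreme ray of one of them. Thus $(c+\alpha eA_V)z<0$, where $z$ is orthogonal to $n-1$ independent rows of $A$ and $V=\{i\mid A_iz>0\}$.

A ratio test gives the supremum of the values of $\alpha$ for which the same certificate remains valid. This supremum is at most (1.3), so Lemmas 2.1 and 3.1 remain true when it is used as $\beta_k$. All results of this section hold for either choice of $\beta_k$.

**4.1 Lemma** Every finite $\beta_k$ is a solution $y$ of

$$(4.1)\qquad \det\begin{pmatrix}A_J\\ c\end{pmatrix}+y\det\begin{pmatrix}A_J\\ eA_I\end{pmatrix}=0,\qquad \det\begin{pmatrix}A_J\\ eA_I\end{pmatrix}\ne0,$$

for some index sets $I$ and $J$ with $|J|=n-1$.

*Proof* In case (i), let $z$ be the column of $A_B^{-1}$ belonging to $i\in B$. The two inequalities for that column are $(c+\alpha eA_V)z\le0$ and $(c+\alpha eA_{V\cup\{i\}})z\ge0$. So in both cases validity depends only on the signs of affine functions $(c+\alpha eA_I)z$, where $z$ spans the null space of some $A_J$. The linear form $w\mapsto wz$ is a nonzero multiple of the determinant with rows $A_J$ and $w$. This proves the claim for the ratio test.

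Now take an open interval of positive numbers containing no solution of (4.1). One certificate is valid throughout it. So either there is no minimizer anywhere in the interval, or $\min_xP(x,\alpha)$ is affine on it. In the latter case each $P(x,\cdot)$ is an affine majorant of this minimum, and touches it everywhere or nowhere. The set of minimizers is therefore constant, and the interval contains no breakpoint. □

For the lower bound we show that $n(m-n)+1$ breakpoints can be placed at will. The construction is related in spirit to the deformed products of [1]. That a shadow of a polytope can have quadratically many freely chosen features is also seen in the small extensions of cyclic polygons in [11].

**4.2 Theorem** (Prescribed breakpoints) Let $m\ge n\ge1$. Any $n(m-n)+1$ distinct positive numbers are exactly the breakpoints of some solvable linear program with an $m\times n$ constraint matrix of rank $n$. Below the first of them $P$ is unbounded. On each subsequent open interval $P$ has a unique minimizer, constant on the interval. These minimizers have different sign vectors, and only the last is feasible.

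*Proof* Put $r=m-n$, and let $\tau_0<\dots<\tau_{nr}$ be the reciprocals of the given numbers. Call the difference between the largest and smallest entries of a vector its spread. We construct vectors $h^0,\dots,h^r\in R^n$, each with distinct entries, such that $\min_jh^k_j=\tau_{nk}$.

Given $h=h^{k-1}$, put $t_j=\tau_{n(k-1)+j}$. For this step number the coordinates so that $t_0=h_1<\dots<h_n$, and suppose that $h_n<t_1$. Define

$$w_n=t_n-h_n,\qquad w_j=w_{j+1}\frac{t_j-h_j}{t_j-h_{j+1}}\quad(j=n-1,\dots,1),\qquad L_j(\theta)=h_j+\theta w_j .$$

Then $w_1>\dots>w_n>0$. The lines $L_j$ and $L_{j+1}$ cross at height $t_j$, say at $\theta=\theta_j$. Put $\theta_0=0$ and $\theta_n=1$. Since $L_j(\theta_{j-1})=t_{j-1}<t_j=L_j(\theta_j)$, the $\theta_j$ increase. Hence $L_j$ is strictly the lowest line on $(\theta_{j-1},\theta_j)$.

Set $w^k=w$ and $h^k=h+w$. The entries of $h^k$ are distinct and the smallest is $t_n$. As the spread of $h$ tends to zero, every $w_j$ tends to $t_n-t_0$, so the spread of $h^k$ also tends to zero. Starting from an $h^0$ of sufficiently small spread, we can therefore carry out all $r$ steps with every spread less than $\tau_0$.

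Choose $b_k>0$ so that $b_k/w^k_j$ is strictly increasing in $k$ for every $j$. The program is

$$\text{minimize } -ex\quad\text{subject to}\quad h^0_jx_j\le0\ \ (1\le j\le n),\qquad w^kx\le b_k\ \ (1\le k\le r).$$

Write $\tau=1/\alpha$. If $\tau>\tau_{nr}$, then $P$ decreases without bound along the positive $j$-th axis, where $h^r_j=\tau_{nr}$. If $\tau<\tau_0$, the subdifferential of $P$ at the feasible point $x=0$ contains 0 in its interior, so $x=0$ is the unique minimizer.

Now let $t_{j-1}<\tau<t_j$, in the notation of step $k$, and choose $\theta\in(\theta_{j-1},\theta_j)$ with $L_j(\theta)=\tau$. Let $x$ be the point with $x_j=b_k/w^k_j$ and all other coordinates zero. It violates exactly the $j$-th coordinate constraint and the constraints with rows $w^1,\dots,w^{k-1}$. The active constraints are the one with row $w^k$ and the other $n-1$ coordinate constraints, and they are linearly independent.

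Give multiplier $\alpha$ to the violated constraints and $\alpha\theta$ to row $w^k$. Give coordinate constraint $l\ne j$ the multiplier

$$\alpha\Big(1-\frac{L_l(\theta)-\tau}{h^0_l}\Big).$$

Since $h^0+w^1+\dots+w^{k-1}+\theta w^k$ has entries $L_l(\theta)$, the weighted rows sum to $\alpha\tau e=e=-c$. The bound on the spreads gives $0<L_l(\theta)-\tau<\tau_0\le h_l^0$. So the multipliers of all $n$ active constraints lie strictly between 0 and $\alpha$. Thus 0 is interior to the subdifferential at $x$, and $x$ is the unique minimizer. Different pairs $(k,j)$ give different sign vectors. □

**4.3 Theorem** (Number of big-M problems) On linear programs with an $m\times n$ constraint matrix of rank $n$, the worst-case number of minimizations under the best rule lies between

$$n(m-n)+2\qquad\text{and}\qquad n(m-n)+n+1 .$$

For any $\alpha_1\ge2$ and $\rho>1$, the rule $\Phi(t)=t^\rho$ needs at most $4n(m-n+1)\lceil\log(16n^3)/\log\rho\rceil$ minimizations.

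*Proof* Given a rule, define $\gamma_k$ and $\gamma_k'$ as in Theorem 3.2, with $K=n(m-n)+1$. Place the breakpoints at $3\gamma_k/2$ by Theorem 4.2. Lemma 3.1 gives the lower bound.

A nonsingular linear change of variables does not affect the solutions of (4.1). After reordering rows we may therefore assume that the first $n$ rows of $A$ form the identity. Then (4.1) involves only the $N=n(m-n+1)$ remaining entries of $A$ and $c$, and it defines a semialgebraic set with finite fibers over $R^N$. The proof of Theorem 2.3, with solutions of (4.1) in place of breakpoints, gives the upper bound $N+1$.

Finally, Lemma 2.4 applies to (4.1) with $D=n$ and $H=(m+1)\,n!$. Since $n\le m\le N$, we have $\log_24H\le2+N+N^2\le4^N$. So $E=16n^3$ is admissible in (2.1). □

We have not closed the gap of $n-1$ between the two bounds. For $n=1$ they agree. In that case we may take $b_k=kw^k$ in Theorem 4.2, which gives a family with $N=m$ parameters needing $N+1$ minimizations. So the bound of Theorem 2.3 cannot be lowered for any $N\ge1$.

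Our last result shows that the exponent cannot be replaced by a constant factor. It uses the reflection construction of Ben-Tal and Nemirovski [3] and Kaibel and Pashkovich [10], applied to points on a hyperbola.

**4.4 Theorem** (Slower rules are exponential) Suppose that $\Phi(t)\le t^{1+2^{-n}}$ for all large $t$. Then Method 1.1 makes at least $2^n$ minimizations on some solvable linear program with $n$ variables and $2n+1$ constraints.

*Proof* Let $\lambda>2$ and $\lambda_j=\lambda^{2^j-1}$. Define affine functions of $x$ by

$$y_0=z_0=1,\qquad y_j=y_{j-1}+\lambda_jx_j,\qquad z_j=z_{j-1}-x_j,$$

and consider the inequalities

$$(4.2)\qquad 0\le x_j\le z_{j-1}-y_{j-1}/\lambda_j\qquad(1\le j\le n).$$

We claim that under the first $j$ pairs of inequalities, $(y_j,z_j)$ ranges over the convex hull of the points $v_i=(\lambda^i,\lambda^{-i})$, $0\le i<2^j$. This is clear for $j=0$. Assume it for $j-1$. The upper bound on $x_j$ is positive at each $v_i$ with $i<2^{j-1}$, and hence on their convex hull. As $x_j$ moves between its bounds, the point moves from $(y,z)$ to $(\lambda_jz,\,y/\lambda_j)$. This linear map sends $v_i$ to $v_{2^j-1-i}$. The range is thus contained in the stated hull and contains all the $v_i$. It is convex, so the claim follows.

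Let $K=2^n-1$, $\gamma_k=\lambda^{2k-1}/2$ and $\gamma_k'=2\lambda^{2k-1}$. For $k\le K$ we have $(2k-1)(1+2^{-n})<2k+1$. So we can fix $\lambda$ large enough that $\alpha_1\le\gamma_1$ and $\Phi(\gamma_k')\le\gamma_{k+1}$ for $k<K$.

The program is to minimize $y_n-1$ subject to $z_n\le\lambda^{-K}$ and the inequalities (4.2), each of the latter multiplied by $W$. It is feasible and bounded. By [12, Theorem 2.1], for large $W$ and for $\alpha$ equal to any $\gamma_k$ or $\gamma_k'$, the minimizers of $P(\cdot,\alpha)$ are those of $y_n+\alpha z_n$ subject to (4.2).

For this objective, $v_k$ is better than $v_{k-1}$ exactly when $\alpha>\lambda^{2k-1}$. So the minimizers at $\gamma_k$ map to $v_{k-1}$ and are infeasible, while those at $\gamma'_k$ map to $v_k$. They form disjoint faces of the polytope (4.2), and hence have different sign vectors. Lemma 3.1 gives at least $K+1=2^n$ minimizations. □
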